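# Incentive Design: Complete Graphical Criteria for Rewarding Counterfactual Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

An unwanted incentive can be removed on paper by giving the agent a counterfactual objective. Training, however, can only use the variables that the designer monitors. We determine when the causal graph guarantees that these variables suffice. The setting is a causal influence diagram with finite domains, any number of decisions and any nested counterfactual objective. The designer may know the environment but not the policy.

We prove three sound and complete criteria, each checkable in polynomial time. The first says when a reward for predicted utility reproduces the objective in every model. When it fails, some model has a best and a worst policy that the designer cannot tell apart. The other two assume that every configuration of the monitored variables can occur. They say when a fixed reward can rank all policies correctly, and when a reward refitted to an exploring agent's behaviour can correctly value every change to one decision. These last two criteria agree for a single decision, but differ in a two-decision off-switch problem.

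## 1 Introduction

Incentive analysis can reveal that an objective encourages manipulation. The designer then needs a training signal that encourages the intended behaviour instead. When does one exist? Two problems will serve as running examples.

**Example 1 (Content recommendation; Everitt et al. 2021a).** A recommender can earn clicks by changing its user's opinions. Its designers want it to maximise the clicks it would get if those opinions were left as they would be under neutral content. They record the posts, the resulting opinions and the clicks. Are these records enough?

**Example 2 (Off switch).** An agent works on a task, and its overseer may then ask it to stop. The designers want the agent to heed the request and to gain nothing by making the request more or less likely. They see the product of the agent's work, but perhaps not the actions behind it.

**Contributions.** Everitt et al. (2021a) characterised the incentives that a given single-decision diagram admits. We address the converse problem. Given a diagram with finite domains, an intended objective and a set of monitored variables, we ask whether the objective can be conveyed to the agent in every compatible model.

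- *Predicted utility* (Theorem 10). One can reward the expected intended utility given monitored variables. We characterise the diagrams in which this always works. In any other diagram, there is a model in which no function of the monitored distribution has the right set of optimal policies.
- *Fixed rewards* (Theorem 11). Call a model positive if every configuration of the monitored variables can occur. We characterise the diagrams in which every positive model has a reward whose expectation equals the objective. In any other diagram, there is a positive model in which every nontrivial reward is hackable. Sums of rewards from several monitors are characterised too (Theorem 13).
- *Refitted rewards* (Theorem 15). The designer can also recompute the reward from the current behaviour of an exploring agent. We characterise when this correctly values every change to one decision, in every positive model. In any other diagram, some positive model has two policies of different value with the same monitored distribution.

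The criteria are nested, so they divide design problems into four classes. All four occur in the two examples. No assumption is made on the number of decisions or on what the agent remembers.

**Applicability.** The objectives covered include ordinary utility that the designer cannot observe, utility under an intervention, and path-specific objectives with a fixed baseline (Farquhar et al. 2022). The negative results hold even for a designer who knows the environment exactly. The positive results give formulas for the reward in terms of the environment. We do not address how to estimate the environment.

## 2 Setup

A design problem consists of an environment, an intended objective and a monitor. We define these in turn.

### Structural Causal Influence Models

**Definition 1 (CID and SCIM; Everitt et al. 2021a).** A *causal influence diagram* (CID) $\mathcal G$ is a directed acyclic graph on a set of variables $\mathbf V$. Some variables are decisions $\mathbf D$, and some childless ones are utilities. A *structural causal influence model* (SCIM) gives each variable a finite domain, with real values for utilities. It also gives each non-decision $V$ a mechanism $V=f^V(\mathrm{Pa}^V,\varepsilon^V)$. The noise variables $\varepsilon^V$ are finite and mutually independent.

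A *policy* $\pi$ gives each decision $D$ a distribution $\pi^D$ over functions from $\mathrm{dom}(\mathrm{Pa}^D)$ to $\mathrm{dom}(D)$. The noise $\varepsilon^D$ is an independent draw from $\pi^D$, and $f^D$ applies the drawn function. For any variable, let
$$p^V(v\mid \mathrm{pa})=\Pr\big(f^V(\mathrm{pa},\varepsilon^V)=v\big).$$
A policy is *fully mixed* if $p^D$ is strictly positive for every decision. We count each node among its own ancestors.

### Counterfactual Objectives

A nested counterfactual may mention the same variable in several hypothetical situations. We give each mention its own node, as in the counterfactual graphs of Shpitser and Pearl (2007).

**Definition 2 (Objective diagram).** An *objective diagram* $\mathcal H$ for $\mathcal G$ is a finite directed acyclic graph. Each node $a$ is a *version* of a variable $\bar a\in\mathbf V$, and is either *natural* or *imposed*. We require that:

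1. the parents of a natural node $a$ consist of exactly one version of each parent of $\bar a$;
2. distinct natural versions of a variable have distinct parent sets;
3. each utility variable has exactly one version, and that version has no children.

**Definition 3 (Instance).** An *instance* is a SCIM for $\mathcal G$ together with a mechanism for each imposed node $a$. This mechanism draws a value in $\mathrm{dom}(\bar a)$ given the parents of $a$. It uses its own independent noise and does not depend on the policy. A natural node $a$ is evaluated by applying $f^{\bar a}$ to its parents and to $\varepsilon^{\bar a}$. The *objective* is
$$J(\pi)=\sum_u \mathbb E_\pi[u],$$
where $u$ ranges over the versions of utility variables.

Imposed nodes represent interventions, default decisions and default policies. Natural versions of the same variable share their noise. In all our counterexamples the imposed mechanisms are deterministic, so an imposed node without parents is an ordinary constant.

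A node is *factual* if it has no imposed ancestor. By induction, each variable has at most one factual version, and that version takes the variable's real value.

For Example 1, let $O$ be the original opinion, $N$ the agent's model of it, $D$ the posts, $X$ the resulting opinion and $U$ the clicks. The edges are
$$O\to N\to D\to U,\qquad O\to X\to U,\qquad D\to X.$$
The path $D\to X\to U$ admits an instrumental control incentive on $X$. The objective that removes it is $U_{X_{d_0}}$, where $d_0$ is neutral content. Its diagram has factual nodes $O,N,D$ and an imposed version $d_0$ of $D$. It also has a natural node $X'$ with parents $O,d_0$, and a natural node $u$ with parents $D,X'$.

For Example 2, the first decision $D_1$ produces work $W$ and affects the stop request $S$. The second decision $D_2$ answers the request:
$$D_1\to W\to U,\qquad D_1\to S\to D_2\to U,\qquad S\to U.$$
The objective is $U_{S_{d_0}}$, for a default first decision $d_0$. Its diagram has factual nodes $D_1,W$, a chain $d_0\to S'\to D_2'$, and a node $u$ with parents $W,S',D_2'$. Only $d_0$ is imposed.

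### Monitoring and Rewards

The designer records the real values of a set $\mathbf M\subseteq\mathbf V$ of *monitored* variables. The other variables are *hidden*. A node of $\mathcal H$ is monitored or hidden according to its variable. We write $P_\pi$ for the distribution of $\mathbf M$ under $\pi$. Both $P_\pi$ and $J(\pi)$ are affine in each $\pi^D$ separately.

**Definition 4 (Rewards).** A *reward* is a function $r:\mathrm{dom}(\mathbf M)\to\mathbb R$. Its value is $R_r(\pi)=\sum_m r(m)P_\pi(m)$. It is

- *exact* if $R_r(\pi)=J(\pi)$ for all $\pi$;
- *trivial* if $R_r$ is constant;
- *hackable* (cf. Skalse et al. 2022) if there are fully mixed $\pi,\pi'$ with $R_r(\pi)<R_r(\pi')$ and $J(\pi)>J(\pi')$.

An instance is *positive* if some policy has $P_\pi(m)>0$ for all $m$. Every fully mixed policy then has this property.

## 3 Cores

All three criteria concern the part of the objective that is tied to the policy through hidden variables or shared noise. For a utility version $u$, let $\mathcal H_u$ be the subgraph of $\mathcal H$ on the ancestors of $u$.

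**Definition 5 (Blocks and cores).** Join each hidden node of $\mathcal H_u$ to its children, and join any two natural versions of the same variable. The resulting connected components are the *blocks* of $\mathcal H_u$. For $\mathbf B\subseteq\mathbf D$, the *core* $K(u,\mathbf B)$ is the union of the blocks that contain a natural version of a decision in $\mathbf B$.

The blocks of a set of variables $F\subseteq\mathbf V$ are defined in the same way, by joining each hidden member of $F$ to its children in $F$.

For a set of nodes $K$, let $\bar K=\{\bar a:a\in K\}$, and let $K^+$ consist of $K$ and its parents.

**Definition 6 (Exposed core).** A *hedge* for $K=K(u,\mathbf B)$ is a set $F$ with $\bar K\subsetneq F\subseteq\mathbf V$ such that

- every member of $F$ has a directed path to $\bar K$ within $F$, and
- every block of $F$ contains a decision in $\mathbf B$.

The core is *exposed* if:

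- **(C1)** $K$ has no imposed node, and contains $u$ only if $u$ is monitored;
- **(C2)** $K^+$ does not contain two versions of the same variable;
- **(C3)** $K$ has no hedge.

We borrow the word hedge from a related obstruction in causal identification (Shpitser and Pearl 2006). Conditions (C1) and (C2) make sense for any union of blocks, and we also use them in that generality.

Condition (C3) can be tested by *pruning*. Start from $F=\mathbf V$ and apply these steps until neither changes $F$:

- **(P1)** remove the variables that have no directed path to $\bar K$ within $F$;
- **(P2)** remove the blocks of $F$ that contain no decision in $\mathbf B$.

Call $F$ *closed* if it contains all hidden parents of its members.

**Lemma 7 (Pruning).** Suppose the core $K$ satisfies (C1). Then every set visited by pruning is closed and contains $\bar K$. Pruning ends at $\bar K$ if and only if (C3) holds.

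*Proof.* Neither step removes a hidden parent of a variable that it keeps, so closedness is preserved.

By (C1), edges within $K$ correspond to edges of $\mathcal G$. Hence in any $F\supseteq\bar K$, each member of $\bar K$ shares a block with a decision in $\mathbf B$. So no member of $\bar K$ is removed.

If $F$ contains a hedge, the paths and blocks of that hedge prevent its members from being removed. Finally, if pruning ends at a set larger than $\bar K$, that set is a hedge. ∎

Pruning takes at most $|\mathbf V|$ rounds of graph search, so exposure can be tested in polynomial time.

For a closed set $F$, define its *factor*
$$Q^\pi_F(m)=\sum_{\text{values of }F\setminus\mathbf M}\ \prod_{V\in F}p^V(v\mid\mathrm{pa}^V).$$
It depends on $m$ only through the monitored members and parents of $F$. In particular, $Q^\pi_{\mathbf V}=P_\pi$. The next lemma shows that the policy enters the objective through such factors.

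**Lemma 8 (Core factorisation).** Let $K_1,\dots,K_k$ be disjoint unions of blocks of $\mathcal H_u$, each satisfying (C1) and (C2). Suppose they together contain all natural versions of decisions in $\mathcal H_u$. Let $x$ range over the joint values of $u$ and the monitored nodes of $\mathcal H_u$. Then
$$\Pr\nolimits_\pi(x)=h(x)\prod_{j=1}^k Q^\pi_{\bar K_j}(x^j),$$
where $h\ge0$ does not depend on $\pi$. Here $x^j$ gives each monitored variable with a version in $K_j^+$ the value of that version.

*Proof.* The probability of a full assignment $y$ to $\mathcal H_u$ is a product. It has one term for each imposed node, and for each variable $V$ the term
$$\Pr\big(f^V(y_{\mathrm{Pa}^a},\varepsilon^V)=y_a\text{ for all natural versions $a$ of $V$ in }\mathcal H_u\big).$$
The natural versions of $V$ lie in one block. So by (C1) and (C2), each $V\in\bar K_j$ has exactly one natural version, and its term is $p^V$. All terms that depend on the policy are of this kind.

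A hidden node of $K_j$ has all its children in $K_j$, so it occurs only in the terms for $\bar K_j$. It is not $u$, by (C1). Every parent of $K_j$ outside $K_j$ is monitored, so $\bar K_j$ is closed. By (C2), the nodes of $K_j^+$ can be identified with their variables. Summing over the hidden nodes of $K_j$ therefore gives $Q^\pi_{\bar K_j}(x^j)$. Summing the remaining terms over the remaining hidden nodes other than $u$ gives $h$. ∎

## 4 Predicted Utility

For the recommender, Everitt et al. (2021a) proposed a reward for predicted clicks in place of real ones. The same idea can be tried in any diagram.

**Definition 9 (Predicted utility).** Let $\mathbf M_u$ be the set of monitored variables that have a version among the ancestors of $K(u,\mathbf D)$. Fix any fully mixed policy $\pi_0$. The *predicted utility* is the reward
$$\sum_u\mathbb E_{\pi_0}[u\mid\mathbf M_u],$$
where a term is set to zero on conditions of probability zero.

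**Theorem 10 (Predicted utility criterion).** For any $\mathcal G$, $\mathcal H$ and $\mathbf M$, the following are equivalent.

1. For every $u$, the core $K(u,\mathbf D)$ has only factual nodes, and contains $u$ only if $u$ is monitored.
2. In every instance, predicted utility is an exact reward.
3. In every instance, there is a function $\Phi$ such that $\Phi(P_\pi)$ and $J(\pi)$ are maximised by the same policies.

If they fail, some instance has $|J|\le1$ and two policies with $P_{\pi^+}=P_{\pi^-}$, $J(\pi^+)=1$ and $J(\pi^-)=-1$.

*Proof.* Clearly (2) implies (3). Lemma 20 constructs the two policies whenever (1) fails, so (3) implies (1).

For soundness, assume (1), and fix $u$ and $K=K(u,\mathbf D)$. All ancestors of $K$ are factual, so (C1) and (C2) hold. The monitored ancestors carry the real values of $\mathbf M_u$, and they include the monitored nodes of $K^+$. Summing the identity of Lemma 8 gives
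$$\Pr\nolimits_\pi(\mathbf M_u=m)=h_0(m)\,Q^\pi_{\bar K}(m),\qquad \mathbb E_\pi\big[u\,\mathbf 1\{\mathbf M_u=m\}\big]=h_1(m)\,Q^\pi_{\bar K}(m),$$
with $h_0,h_1$ independent of $\pi$.

Thus $\mathbb E_\pi[u\mid\mathbf M_u=m]=h_1(m)/h_0(m)$ for every policy under which $m$ is possible. Any such $m$ is also possible under $\pi_0$. Averaging over $m$ and summing over $u$ gives (2). ∎

So if a design must have the right optimal policies in all instances, no training signal based on $\mathbf M$ covers more diagrams than predicted utility.

Consider the recommender. If $\mathbf M=\{N,D\}$, the core is $\{D\}$. If $\mathbf M=\{O,D\}$, it is $\{N,D\}$. Predicted utility is exact in both cases. It is therefore enough to record the posts together with either the agent's inputs or the user's original opinion.

In the off-switch problem the criterion fails for every $\mathbf M$, since $D_2'$ is not factual. The objective cares about responses to requests that might never really be made. Positivity removes this obstacle.

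## 5 Fixed Rewards

In a positive instance, the designer can reweight real episodes to imitate counterfactual ones. The weights must be chosen before the policy is known.

**Theorem 11 (Fixed reward criterion).** Every positive instance has an exact reward if and only if $K(u,\mathbf D)$ is exposed for every $u$. If some such core is not exposed, there is a positive instance in which $J$ is not constant and every reward is trivial or hackable.

*Proof.* Completeness is proved in Appendix B.4.

For soundness, fix $u$ and $K=K(u,\mathbf D)$. Say that a closed set $F$ *suffices* if there is a function $\varphi$, independent of the policy, such that
$$\mathbb E_\pi[u]=\sum_m\varphi(m)\,Q_F^\pi(m)\quad\text{for all }\pi.$$
By Lemma 8, $\bar K$ suffices. By Lemma 7, pruning leads from $\mathbf V$ to $\bar K$. We show that if a pruning step removes $E$ from $F$, and $F\setminus E$ suffices, then $F$ suffices.

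For a step (P1), Lemma 16(a) shows that $Q^\pi_{F\setminus E}$ is the sum of $Q^\pi_F$ over the monitored variables in $E$. Replace $\varphi$ by its sum over those variables.

For a step (P2), Lemma 16(b) gives $Q^\pi_F=Q^\pi_{F\setminus E}\,Q_E$. The factor $Q_E$ does not depend on the policy, because $E$ contains no decision. It is strictly positive by Lemma 16(c). Replace $\varphi$ by $\varphi/Q_E$.

Hence $\mathbf V$ suffices. Since $Q^\pi_{\mathbf V}=P_\pi$, the final $\varphi$ is a reward with value $\mathbb E_\pi[u]$. Sum these rewards over $u$. ∎

The proof divides out the blocks whose distribution the agent cannot alter. A hedge is what remains when the agent has a decision in every block that is left. The divisions have a cost. If the criterion of Theorem 10 fails, exact rewards cannot be bounded uniformly over positive instances, even with utilities in $[-1,1]$ (Lemma 20).

**Indifference to an off switch.** In Example 2, let $\mathbf M=\{D_1,S,D_2\}$. The core is $\{D_1,D_2'\}$ and it is exposed. An exact reward is
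$$r(d_1,s,d_2)=\frac{p^S(s\mid d_0)}{p^S(s\mid d_1)}\;\mathbb E[U\mid d_1,s,d_2].$$

Now let $\mathbf M=\{W,S,D_2\}$, so that the designer sees the work but not the first action. The core becomes $\{D_1,W,D_2'\}$, and $\{D_1,W,S,D_2\}$ is a hedge.

The failure is easy to see here. Let $W$ be constant, let $U$ indicate compliance, and let $D_1$ choose between two request probabilities in $(0,1)$. Under $J$, the gain from complying with a request does not depend on $D_1$. Under a fixed reward, the gain is proportional to the request probability. By Lemma 17, every nontrivial reward is hackable.

The same obstruction occurs in any diagram where a hidden action can reach the switch.

**Corollary 12.** Suppose that in some $\mathcal H_u$, a natural version of a decision has a parent $x$ whose block contains an imposed node. Suppose also that $\mathcal G$ has a directed path from a decision to $\bar x$ on which all variables before $\bar x$ are hidden. Then in some positive instance, $J$ is not constant and every reward is trivial or hackable.

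*Proof.* By Theorem 11, we may assume that $K=K(u,\mathbf D)$ satisfies (C1) and (C2). Then $x\in K^+\setminus K$, so $\bar x\notin\bar K$. Add the path to $\bar K$. Its variables share a block with a decision, and they lead to $\bar K$ through $\bar x$. As in Lemma 7, each member of $\bar K$ also shares a block with a decision. The enlarged set is a hedge, and Theorem 11 applies. ∎

**Several monitors.** Rewards are often sums $r_1(\mathbf M_1)+\dots+r_k(\mathbf M_k)$, with one term per time step or per evaluator. The next result shows that a graphical guarantee needs a single adequate monitor for each utility.

**Theorem 13 (Several monitors).** The following are equivalent.

1. Every instance that is positive for each of $\mathbf M_1,\dots,\mathbf M_k$ has an exact reward of the form $\sum_i r_i(\mathbf M_i)$.
2. For every $u$ there is an $i$ such that $K(u,\mathbf D)$ is exposed when the monitored set is $\mathbf M_i$.

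If they fail, there is such an instance in which $J$ is not constant and every reward of this form is trivial or hackable.

*Proof.* Soundness follows by applying the proof of Theorem 11 to each $u$ with its own monitor. Completeness is proved in Appendix B.4. ∎

## 6 Refitted Rewards

A designer who cannot fix the weights in advance may still be able to compute them from the agent's current behaviour.

**Definition 14 (Refitted reward).** A *refitted reward* assigns a reward $r_P$ to each strictly positive distribution $P$ of $\mathbf M$. It is *exact* if
$$R_{r_P}(\pi')-R_{r_P}(\pi)=J(\pi')-J(\pi),\qquad\text{with }P=P_\pi,$$
whenever $\pi$ is fully mixed and $\pi'$ differs from $\pi$ at a single decision.

An exact refitted reward gives the same policy gradient as $J$ at every fully mixed policy. It also gives the same best response at each decision.

**Theorem 15 (Refitted reward criterion).** For any $\mathcal G$, $\mathcal H$ and $\mathbf M$, the following are equivalent.

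1. The core $K(u,\{D\})$ is exposed for every $u$ and every decision $D$.
2. In every positive instance, there is a function $\Phi$ with $J(\pi)=\Phi(P_\pi)$ for all fully mixed $\pi$.
3. Every positive instance has an exact refitted reward.

If they fail, some positive instance has two fully mixed policies that differ at one decision and satisfy $P_\pi=P_{\pi'}$ and $J(\pi)\ne J(\pi')$.

*Proof.* Appendix B.4 constructs the two policies whenever (1) fails. They rule out both (2) and (3).

For soundness, assume (1) and fix $u$. Each nonempty core $K(u,\{D\})$ is a single block. Apply Lemma 8 to the distinct blocks $K_j$ that arise in this way. It expresses $\mathbb E_\pi[u]$ as a fixed polynomial in the values of the factors $Q^\pi_{\bar K_j}$.

If $K_j=K(u,\{D\})$, pruning with $\mathbf B=\{D\}$ leads from $\mathbf V$ to $\bar K_j$. Each step either takes a marginal or keeps a single block. By Lemma 16, for fully mixed $\pi$ the factor $Q^\pi_{\bar K_j}$ is obtained from $P_\pi$ by a fixed sequence of sums, products and quotients. This proves (2), with a rational function $\Phi$ that is smooth on strictly positive vectors.

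Now set $r_P(m)=\partial\Phi/\partial P(m)$. Given $\pi,\pi'$ as in Definition 14, let $\pi_t=(1-t)\pi+t\pi'$. This policy is fully mixed for $0\le t<1$. Both $P_{\pi_t}$ and $J(\pi_t)$ are affine in $t$. Differentiating $J(\pi_t)=\Phi(P_{\pi_t})$ at $t=0$ gives
$$J(\pi')-J(\pi)=\sum_m r_{P_\pi}(m)\big(P_{\pi'}(m)-P_\pi(m)\big).$$
This proves (3). ∎

Fixed rewards require the decisions to pass the exposure test together. Refitted rewards only require them to pass it one at a time. With a single decision the two criteria coincide.

With two decisions they differ. In the off-switch problem with $\mathbf M=\{W,S,D_2\}$, the cores $\{D_1,W\}$ and $\{D_2'\}$ are each exposed. The objective is
$$\Phi(P)=\sum_{w,s,d_2}P(w)\;p^S(s\mid d_0)\;P(d_2\mid s)\;\mathbb E[U\mid w,s,d_2].$$
Its gradient is an exact refitted reward, even in the instance above where every fixed reward is trivial or hackable.

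Finally, return to the question of Example 1, where $\mathbf M=\{D,X,U\}$. The core is $\{D,N,O,X'\}$. It contains $D$ and has $d_0$ as a parent, so (C2) fails. In some positive instance, records of posts, opinions and clicks do not determine the objective, however many are collected. Intuitively, if posts overwrite opinions, the records cannot show whether the posts suited the original user.

## 7 Related Work

**Incentive analysis.** Everitt et al. (2021a) gave complete criteria for four incentive concepts in single-decision diagrams, and used them to redesign two examples. Van Merwijk et al. (2022) extended the value of information criterion to soluble diagrams. Carey et al. (2024) gave partial results for insoluble ones. These works take the utility as given. Our criteria quantify over all training signals available to the designer.

**Objectives with safer incentives.** Indifference and counterfactual objectives have been proposed for shutdown, for ignoring a channel of influence, and for reward learning and tampering (Soares et al. 2015; Taylor 2016; Armstrong et al. 2020; Uesato et al. 2020; Everitt et al. 2021b). The closest work is that of Farquhar et al. (2022), who unify several of these proposals using path-specific effects (Pearl 2001). They evaluate their objective in simulation. We characterise when it can be conveyed through partly monitored real episodes.

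**Reward hacking.** Skalse et al. (2022) showed for MDPs that nontrivial unhackability on an open set of policies forces two rewards to be equivalent. Lemma 17 is the analogue that we need. Abel et al. (2021) study which tasks Markov rewards can express, and Lang et al. (2024) study human feedback under partial observation. Their conditions concern a given numerical model, whereas ours concern the graph. Theorem 10 is also related to the surrogate criterion of Prentice (1989).

**Causal identification.** Our soundness proofs use established tools. Blocks and factors are the c-components and c-factors of Tian and Pearl (2002), with the hidden variables kept explicit. For one decision, pruning is essentially their identification procedure, shown complete by Shpitser and Pearl (2006) and Huang and Valtorta (2006). Condition (C2) is related to recanting witnesses (Avin et al. 2005) and inconsistent counterfactual factors (Correa et al. 2021). Statement (2) of Theorem 15 is close to transportability (Correa and Bareinboim 2019; Correa et al. 2022). Using the gradient of a functional as a reward is also a known device (e.g. Hazan et al. 2019).

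The completeness questions are different. A counterexample to identification consists of two models that agree on the available data. Our designer knows the entire environment, including its counterfactuals, so only the policy may vary. Moreover, Theorem 11 asks for a formula that is linear in $P_\pi$. Such a formula can fail to exist even when the objective is identified. Our construction uses parities, as do Shpitser and Pearl (2006) and Everitt et al. (2021a). It also keeps all probabilities positive where required, a point stressed by Kivva et al. (2022).

**Mechanism design.** Rewarding hidden actions through observed signals is the problem of moral hazard (Holmström 1979). Bergemann et al. (2026) develop mechanism design for AI alignment. In our setting the agent has no private preferences, and the obstacles come from causal structure.

## 8 Discussion and Conclusion

We have proved sound and complete graphical criteria for three ways of conveying a counterfactual objective.

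| Training signal | Instances | Criterion, for every $u$ | Otherwise, in some instance |
|---|---|---|---|
| Predicted utility | all | $K(u,\mathbf D)$ is factual and satisfies (C1) | a best and a worst policy look the same |
| Fixed reward | positive | $K(u,\mathbf D)$ is exposed | every nontrivial reward is hackable |
| Refitted reward | positive | each $K(u,\{D\})$ is exposed | policies of different value look the same |

The results have several limits. Like other graphical criteria, they concern all compatible models, so a particular model may admit a good reward when the criterion fails. The reward formulas use counterfactual features of the environment, which may be hard to learn. A refitted reward reproduces the local updates of $J$, and those need not reach a global optimum.

Theorems 11 and 15 also compare suboptimal policies, as is appropriate for an agent that optimises imperfectly. Matching only the optimal policies can be easier. For example, take the edges $Z\to X\to D\to U$ and $Z\to D$, with $\mathbf M=\{X,D\}$ and objective $U_{x_0}$. Here $\{Z,X,D\}$ is a hedge. Yet when all mechanisms are strictly positive, the reward $\mathbf 1\{X=x_0\}\,\mathbb E[U\mid D]$ has the right optimal policies. We do not characterise this weaker requirement for positive instances.

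Within these limits, a designer can read from the graph whether a monitoring scheme is guaranteed to support the intended objective, and which kind of reward it calls for.

## References

Abel, D.; Dabney, W.; Harutyunyan, A.; Ho, M.; Littman, M.; Precup, D.; Singh, S. 2021. On the expressivity of Markov reward. *NeurIPS*.

Armstrong, S.; Leike, J.; Orseau, L.; Legg, S. 2020. Pitfalls of learning a reward function online. *IJCAI*.

Avin, C.; Shpitser, I.; Pearl, J. 2005. Identifiability of path-specific effects. *IJCAI*.

Bergemann, D.; Koh, A.; Morris, S. 2026. Mechanism design for alignment and control. arXiv:2609.01595.

Carey, R.; Lee, S.; Evans, R. 2024. Toward a complete criterion for value of information in insoluble decision problems. arXiv:2407.09883.

Correa, J.; Bareinboim, E. 2019. From statistical transportability to estimating the effect of stochastic interventions. *IJCAI*.

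Correa, J.; Lee, S.; Bareinboim, E. 2021. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*.

Correa, J.; Lee, S.; Bareinboim, E. 2022. Counterfactual transportability: a formal approach. *ICML*.

Everitt, T.; Carey, R.; Langlois, E.; Ortega, P.; Legg, S. 2021a. Agent incentives: a causal perspective. *AAAI*.

Everitt, T.; Hutter, M.; Kumar, R.; Krakovna, V. 2021b. Reward tampering problems and solutions in reinforcement learning. *Synthese*.

Farquhar, S.; Carey, R.; Everitt, T. 2022. Path-specific objectives for safer agent incentives. *AAAI*.

Hazan, E.; Kakade, S.; Singh, K.; Van Soest, A. 2019. Provably efficient maximum entropy exploration. *ICML*.

Holmström, B. 1979. Moral hazard and observability. *Bell Journal of Economics*.

Huang, Y.; Valtorta, M. 2006. Identifiability in causal Bayesian networks: a sound and complete algorithm. *AAAI*.

Kivva, Y.; Mokhtarian, E.; Etesami, J.; Kiyavash, N. 2022. Revisiting the general identifiability problem. *UAI*.

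Lang, L.; Foote, D.; Russell, S.; Dragan, A.; Jenner, E.; Emmons, S. 2024. When your AIs deceive you. *NeurIPS*.

Pearl, J. 2001. Direct and indirect effects. *UAI*.

Prentice, R. 1989. Surrogate endpoints in clinical trials. *Statistics in Medicine*.

Shpitser, I.; Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Shpitser, I.; Pearl, J. 2007. What counterfactuals can be tested. *UAI*.

Skalse, J.; Howe, N.; Krasheninnikov, D.; Krueger, D. 2022. Defining and characterizing reward hacking. *NeurIPS*.

Soares, N.; Fallenstein, B.; Yudkowsky, E.; Armstrong, S. 2015. Corrigibility. *AAAI Workshop on AI and Ethics*.

Taylor, J. 2016. Maximizing a quantity while ignoring effect through some channel. *AI Alignment Forum*.

Tian, J.; Pearl, J. 2002. A general identification condition for causal effects. *AAAI*.

Uesato, J.; Kumar, R.; Krakovna, V.; Everitt, T.; Ngo, R.; Legg, S. 2020. Avoiding tampering incentives in deep RL via decoupled approval. arXiv:2011.08827.

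van Merwijk, C.; Carey, R.; Everitt, T. 2022. A complete criterion for value of information in soluble influence diagrams. *AAAI*.

## A Proof Preliminaries

The first lemma collects the properties of factors due to Tian and Pearl (2002). We include the short proof.

**Lemma 16 (Factors).** Let $F$ be closed.

(a) If $E\subseteq F$ has no children in $F\setminus E$, then $Q^\pi_{F\setminus E}$ is the sum of $Q^\pi_F$ over the monitored variables in $E$.

(b) If $E$ is a union of blocks of $F$, then $Q^\pi_F=Q^\pi_E\,Q^\pi_{F\setminus E}$.

(c) If $P_\pi$ is strictly positive, so is $Q^\pi_F$.

(d) Order $F$ topologically as $V_1,\dots,V_n$, and let $F_i=\{V_1,\dots,V_i\}$. If $P_\pi$ is strictly positive, then each block $C$ of $F$ has
$$Q^\pi_C=\prod_{i:V_i\in C}Q^\pi_{F_i}\big/Q^\pi_{F_{i-1}}.$$
Each $Q^\pi_{F_i}$ is a marginal of $Q^\pi_F$ by (a).

*Proof.* For (a), sum out the variables of $E$ in reverse topological order. For (b), each hidden variable occurs only in the terms of its own block. For (c), extend $m$ to a full assignment of positive probability. It contributes a positive term to $Q^\pi_F(m)$.

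For (d), the argument for (b) gives $Q^\pi_{F_i}=Q^\pi_{C\cap F_i}\,Q^\pi_{F_i\setminus C}$. When $V_i\in C$, the ratio in the statement therefore equals $Q^\pi_{C\cap F_i}/Q^\pi_{C\cap F_{i-1}}$. The product telescopes. ∎

**Lemma 17 (Unhackable rewards).** If $J$ is not constant and $r$ is not hackable, then $R_r=\alpha J+\beta$ for some constants $\alpha,\beta$.

*Proof.* The policies form a product of simplices, whose relative interior consists of fully mixed policies. On it, $J$ is a nonconstant polynomial. So there is an interior policy $\pi_0$ and a direction $v$, changing only one decision, along which $J$ strictly increases. Both $J$ and $R_r$ are affine on the line $\pi_t=\pi_0+tv$. Hence $R_r=\alpha J+\beta$ on that line.

For any $\pi$ near $\pi_0$, choose $t$ with $J(\pi_t)=J(\pi)$. For small $c>0$ we have $J(\pi_{t-c})<J(\pi)<J(\pi_{t+c})$. Since $r$ is not hackable,
$$R_r(\pi_{t-c})\le R_r(\pi)\le R_r(\pi_{t+c}).$$
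Letting $c\to0$ gives $R_r(\pi)=\alpha J(\pi)+\beta$. Polynomials that agree on a relatively open set agree on all policies. ∎

## B Proofs

### B.1 A Family of Instances

One construction serves for all the completeness proofs. Fix $u$ and $\mathbf B$, and let $K=K(u,\mathbf B)$ and $U=\bar u$. All nodes below belong to $\mathcal H_u$. Let $F$ be either empty or a hedge for $K$. The second choice is allowed only when $K$ satisfies (C1) and (C2). Every utility variable other than $U$ gets the domain $\{0\}$ and plays no further role.

The idea is to make $u$ a parity to which every node contributes. When there is a hedge, we add a second parity on $F$. The monitor confuses the two parities, while the objective distinguishes them.

**Links.** There are three kinds of *link*:

- each edge of $\mathcal H_u$;
- one *loose* link, with tail $u$ and no other end;
- a *twin* link between any two natural versions of the same variable.

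A link is *hidden* if it is a twin link or has a hidden tail. Each link $\ell$ has a bit $s_\ell\in\{-1,1\}$. Each edge $V\to W$ of $\mathcal G$ with both ends in $F$ has a further bit $t_{VW}\in\{-1,1\}$.

**Domains.** The value of a non-utility variable $V$ consists of a *label* and some bits. The label is a version of $V$ or the symbol $\bot$. The bits are the $s_\ell$ for all edges $\ell$ whose tail is a version of $V$, and all the $t_{VW}$.

The value of $U$ is the bit of the loose link. By convention its label is always $u$. The bits of twin links between versions of $V$ are independent and uniform, and form part of $\varepsilon^V$.

We use three functions of these values:

- $\chi_a$ is the product of $s_\ell$ over the links at the node $a$;
- $\gamma_a$ is the indicator that $\bar c$ has label $c$ for every $c\in\{a\}\cup\mathrm{Pa}^a$, for natural $a$;
- $\psi_V$ is the product of the $t$-bits on the edges at $V$, for $V\in F$.

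For a natural version $a$ of $V$, these depend only on $V$, its parents and its twin bits. Each node is the tail of some link, so $\chi_a$ includes an $s$-bit of $V$ itself. For $V\in F\setminus\bar K$, the product $\psi_V$ includes a $t$-bit of $V$ itself, because $V$ has a child in $F$.

**Mechanisms.** The parameters are $\delta\in[0,1)$, a number $\theta_a$ for each natural node, and a number $\eta_V$ for each $V\in F$. The following recipe defines the mechanism of a non-decision and the policy at a decision.

First, a non-utility variable $V$ chooses its label. With probability $1-\delta$ it takes the natural version of $V$ whose parents are the labels of $\mathrm{Pa}^V$, or $\bot$ if there is none. With probability $\delta$ it takes a uniformly random label.

Then $V$ draws its bits, with density $L_V$ relative to the uniform distribution. Let $Y_V=\sum_a\theta_a\gamma_a\chi_a$, where the sum is over the natural versions of $V$. At most one term is nonzero. Set
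$$
L_V=\begin{cases}
1+Y_V, & V\notin F,\\
(1+Y_V)(1+\eta_V\psi_V), & V\in F\setminus\bar K,\\
1+\gamma_a\chi_a(\theta_a+\eta_V\psi_V), & V\in F,\ V=\bar a,\ a\in K.
\end{cases}
$$
In the last case, $a$ is the only natural version of $V$, by (C1) and (C2).

Every nonconstant term includes a bit of $V$, so $L_V$ averages to one. It is nonnegative if $F=\emptyset$ and all $|\theta_a|\le1$. It is strictly positive if $F=\emptyset$ and all $|\theta_a|<1$, or if all $|\theta_a|,|\eta_V|\le1/3$.

To specify the counterfactuals, let $\varepsilon^V$ contain a table of independent draws of the bits. The table has one entry for each combination of parent values, own label and twin bits. Versions with different labels then use different entries.

An imposed node $a$ takes the label $a$. It sets the bit of one outgoing link to the product of the bits of its incoming links, and sets all its other bits to $1$. Thus $\chi_a=1$ at imposed nodes.

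Both $J$ and each $P_\pi(m)$ are polynomials in $(\delta,\theta,\eta)$.

**Lemma 18 (The objective).** Let $\delta=0$. For a natural node $a$ with $\bar a\in F$, write $\psi_a$ for $\psi_{\bar a}$ evaluated at $a$ and its parents. Then $J$ is the average of $\prod_{a\text{ natural}}\kappa_a$ over independent uniform $t$-bits at the natural nodes, where
$$
\kappa_a=\begin{cases}
\theta_a,&\bar a\notin F,\\
\theta_a(1+\eta_{\bar a}\psi_a),&\bar a\in F\setminus\bar K,\\
\theta_a+\eta_{\bar a}\psi_a,&\bar a\in F\cap\bar K.
\end{cases}
$$

*Proof.* By induction and item 2 of Definition 2, each node $a$ receives the label $a$. So $\gamma_a=1$ at a natural node $a$. Given the twin bits, the bits of the natural nodes have joint density $\prod_aL_{\bar a}$, with each term evaluated at $a$ and its parents.

Every link except the loose one has two ends. The value of $u$ is therefore $\prod_a\chi_a$, and imposed nodes may be left out of this product. Hence $J$ is the uniform average of $\prod_{a\text{ natural}}\chi_aL_{\bar a}$.

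Average out the $s$-bits of the natural nodes in reverse topological order. At node $a$, this turns $\chi_aL_{\bar a}$ into $\kappa_a$, which involves no $s$-bits. ∎

We next compute what the monitor sees. For $T\subseteq F$, let $K_T=\{a\in K:\bar a\in T\}$. Expanding the densities of the real variables gives
$$
\prod_VL_V=\sum_{S,T}\ \prod_{a\in S}\gamma_a\chi_a\ \prod_{V\in T}\eta_V\psi_V\prod_{a\in S\setminus K_T}\theta_a. \tag{$*$}
$$
Here $T$ ranges over subsets of $F$. The set $S\supseteq K_T$ ranges over sets of natural nodes with distinct variables.

To obtain $P_\pi(m)$, average $(*)$ uniformly over the twin bits and the bits of hidden variables. Then sum over the hidden labels, with weights that do not depend on $\theta$ or $\eta$.

**Lemma 19 (The monitored distribution).** A term of $(*)$ contributes to $P_\pi$ only if:

(a) $S$ is a union of blocks of $\mathcal H_u$ and satisfies (C1) and (C2);

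(b) $T$ is a union of blocks of $F$;

(c) when $\delta=0$, all nodes of $S$ are factual.

*Proof.* The product $\prod_{a\in S}\chi_a$ is the product of the bits of those links with exactly one end in $S$. It averages to zero if any such link is hidden. So $S$ is a union of blocks, and contains $u$ only if $u$ is monitored. It has no imposed nodes by definition.

The product $\prod_{a\in S}\gamma_a$ requires $\bar c$ to have label $c$ for every $c\in S^+$. Each variable has only one label, which gives (C2). This proves (a).

The same parity argument for the $t$-bits gives (b).

When $\delta=0$, induction shows that every real non-utility variable is labelled by a factual node or by $\bot$. So $\gamma_a=1$ requires all parents of the natural node $a$ to be factual. This gives (c). ∎

### B.2 Predicted Utility Criterion

**Lemma 20 (Predicted utility completeness).** Suppose statement (1) of Theorem 10 fails. Then some instance has $|J|\le1$ and policies with $P_{\pi^+}=P_{\pi^-}$ and $J(\pi^\pm)=\pm1$. Moreover, for every $c$ there is a positive instance with utilities in $[-1,1]$ and no exact reward bounded by $c$.

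*Proof.* For some $u$, a block of $K(u,\mathbf D)$ contains a node that is not factual, or contains $u$ with $u$ hidden. Let $a^*$ be a natural version of a decision in that block.

Take $F=\emptyset$ and $\delta=0$. Set $\theta_a=1$ for $a\ne a^*$, and let $\pi^\pm$ be the policies with $\theta_{a^*}=\pm1$. We have $|J|\le1$, and Lemma 18 gives $J(\pi^\pm)=\pm1$. By Lemma 19(a) and (c), no contributing set $S$ contains $a^*$. Hence $P_{\pi^+}=P_{\pi^-}$.

For the second claim, take $\delta>0$ and multiply every $\theta_a$ by $1-\delta$. The instance is now positive. As $\delta\to0$, we have $\|P_{\pi^+}-P_{\pi^-}\|_1\to0$ and $J(\pi^+)-J(\pi^-)\to2$. So for small $\delta$, no reward bounded by $c$ is exact. ∎

### B.3 Combinations of Policies That the Monitor Cannot See

**Lemma 21.** Suppose $K(u,\mathbf B)$ is not exposed. Then there is an instance in which every non-decision has $p^V>0$ and every utility other than $\bar u$ is zero, with the following property. There are fully mixed policies $\pi_1,\dots,\pi_n$ that agree outside $\mathbf B$, and real numbers $\lambda_1,\dots,\lambda_n$, such that
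$$\sum_i\lambda_iP_{\pi_i}=0\qquad\text{and}\qquad\sum_i\lambda_iJ(\pi_i)\ne0.$$
In particular, $\sum_i\lambda_i=0$ and $J$ is not constant.

*Proof.* In the construction, fix $\theta_a=1/3$ when $\bar a\notin\mathbf B$, and $\eta_V=1/3$ when $V\notin\mathbf B$. The remaining $\theta_a$ and $\eta_V$ are *free* and range over $[-1/3,1/3]$. For fixed $\delta>0$, this gives one instance with strictly positive mechanisms, and a family of fully mixed policies that agree outside $\mathbf B$.

Regard $J$ and $P_\pi(m)$ as polynomials in the free parameters. We will find a linear combination $\Lambda$ of coefficients, not depending on $\delta$, such that

- $\Lambda P_\pi(m)=0$ for all $m$ and all $\delta$, and
- $\Lambda J\ne0$ when $\delta=0$.

By continuity, $\Lambda J\ne0$ for some $\delta>0$. On polynomials of bounded degree, interpolation expresses $\Lambda$ as a linear combination of evaluations at finitely many points of the parameter cube. These points are the policies $\pi_i$. Summing the first identity of the lemma over $m$ then gives $\sum_i\lambda_i=0$.

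Let $\mu$ be the product of all free $\theta_a$. We write $[\mu]$ for the coefficient of the monomial $\mu$.

*Case 1: (C1) or (C2) fails.* Take $F=\emptyset$ and $\Lambda=[\mu]$. By Lemma 18, $[\mu]J>0$ at $\delta=0$.

Consider a contributing term of $(*)$ with monomial $\mu$. Its set $S$ contains all natural versions of decisions in $\mathbf B$. By Lemma 19(a), $S$ contains $K$ and satisfies (C1) and (C2). Then $K$ satisfies both as well, which is a contradiction. So $[\mu]P_\pi(m)=0$.

*Case 2: (C1) and (C2) hold, and there is a hedge $F$.* Let
$$\nu=\prod_{D\in\mathbf B\cap F}\eta_D,\qquad \rho=3^{-|F\setminus(\bar K\cup\mathbf B)|},\qquad \Lambda=[\nu]-\rho\,[\mu].$$

We first treat $P_\pi$. Recall that every block of $F$ contains a decision in $\mathbf B$. In a contributing term with monomial $\mu$, the set $T$ contains no such decision. So Lemma 19 gives $T=\emptyset$ and $S\supseteq K$. In a contributing term with monomial $\nu$, the set $T$ contains all decisions in $\mathbf B\cap F$. So $T=F$ and $S\supseteq K_T=K$.

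Conversely, for each $S\supseteq K$, the term $(S,\emptyset)$ has monomial $\mu$ and the term $(S,F)$ has monomial $\nu$. We have $\prod_{V\in F}\psi_V=1$, because each $t$-bit occurs twice. The coefficients of these two terms therefore differ only in their fixed parameters. The first has a factor $1/3$ for each member of $\bar K\setminus\mathbf B$, where the second has one for each member of $F\setminus\mathbf B$. Their factors from $S\setminus K$ are the same. Hence
$$[\nu]P_\pi(m)=\rho\,[\mu]P_\pi(m)\quad\text{for all }m.$$

We now treat $J$ at $\delta=0$. Expand the product in Lemma 18. Imposed nodes have all $t$-bits equal to $1$, so every product of $t$-bits averages to $0$ or $1$. All terms therefore have nonnegative coefficients. The term with no $\eta$ shows that $[\mu]J>0$.

It remains to show that $[\nu]J=0$. Suppose that a term with monomial $\nu$ has nonzero average. Let $A$ be the set of natural nodes that contribute $\eta_{\bar a}\psi_a$ to it. Each $t$-bit at a natural node must occur an even number of times in $\prod_{a\in A}\psi_a$.

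Let $Z$ be the set of variables with a version in $A\cap K$. Every decision in $\mathbf B\cap F$ has a natural version in $A$, and that version lies in $K$. So $Z\supseteq\mathbf B\cap F$. We claim that $Z$ is a union of blocks of $F$. Take $a\in A\cap K$ and let $V=\bar a$.

- Suppose $V$ is hidden and has a child $W\in F$. The bit $t_{VW}$ at $a$ occurs in $\psi_a$. It must also occur in $\psi_b$ for some $b\in A$ that is a child of $a$ and a version of $W$. Since $a$ is hidden, $b\in K$. So $W\in Z$.
- Suppose $V$ has a hidden parent $W\in F$, and let $b$ be the corresponding parent of $a$. Then $b\in K$, and $b$ is natural by (C1). The bit $t_{WV}$ at $b$ occurs only in $\psi_a$ and $\psi_b$, because $a$ is the only natural version of $V$. So $b\in A$ and $W\in Z$.

This proves the claim. Every block of $F$ meets $\mathbf B$, so $F=Z\subseteq\bar K$. This contradicts $F\supsetneq\bar K$. Hence $[\nu]J=0$, and $\Lambda J=-\rho\,[\mu]J\neq0$ at $\delta=0$. ∎

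### B.4 Fixed and Refitted Reward Criteria

*Completeness in Theorem 11.* Apply Lemma 21 with $\mathbf B=\mathbf D$. The instance is positive and $J$ is not constant. Let $r$ be a reward that is not hackable. By Lemma 17, $R_r=\alpha J+\beta$. Then
$$0=\sum_i\lambda_iR_r(\pi_i)=\alpha\sum_i\lambda_iJ(\pi_i).$$
So $\alpha=0$, and $r$ is trivial. In particular, no reward is exact. ∎

*Completeness in Theorem 13.* Suppose that for some $u$, the core is exposed for none of the monitors. For each $j$, apply Lemma 21 with $\mathbf B=\mathbf D$ and monitored set $\mathbf M_j$. This gives an instance with objective $J^j$, policies $\pi^j_i$ and weights $\lambda^j_i$.

Run the $k$ instances independently in parallel. Each non-utility variable holds a $k$-tuple of values. The utility $\bar u$ is the product of its $k$ values, and the other utilities are zero. This is a valid instance because utilities have no children. Its non-decision variables have strictly positive mechanisms.

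For each tuple $(i_1,\dots,i_k)$, consider the fully mixed policy that runs $\pi^j_{i_j}$ independently in component $j$. Give it the weight $\prod_j\lambda^j_{i_j}$. The weighted sum of the objective is
$$\prod_j\ \sum_i\lambda^j_iJ^j(\pi^j_i)\ne0.$$

The distribution of $\mathbf M_j$ is a fixed linear image of the product of its distributions in the $k$ components. Its weighted sum is zero, because the weighted sum in component $j$ is zero. So every reward $\sum_jr_j(\mathbf M_j)$ has weighted value zero, and the weights sum to zero. Lemma 17, applied with monitored set $\bigcup_j\mathbf M_j$, finishes the proof as above. ∎

*Completeness in Theorem 15.* Apply Lemma 21 with $\mathbf B=\{D\}$. The weights sum to zero and are not all zero. Rescale them so that the positive weights sum to $1$ and the negative weights sum to $-1$. Define two policies at $D$ by
$$\pi^D=\sum_{\lambda_i>0}\lambda_i\,\pi_i^D,\qquad \pi'^D=\sum_{\lambda_i<0}|\lambda_i|\,\pi_i^D.$$
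At the other decisions, let both agree with the $\pi_i$. These policies are fully mixed. Since $P_\pi$ and $J$ are affine in $\pi^D$, we get $P_\pi=P_{\pi'}$ and $J(\pi)\ne J(\pi')$. ∎
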